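\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{xcolor,mdframed}
\usepackage[hypertexnames=false,colorlinks=true,linkcolor=black,citecolor=teal]{hyperref}
\definecolor{theoremcolor}{HTML}{F2F2F2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\muc}{m_{\mathrm{uc}}}
\newcommand{\mlrn}{m_{\mathrm{lrn}}}
\newcommand{\mest}{m_{\mathrm{est}}}
\newcommand{\mevl}{m_{\mathrm{evl}}}
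\newcommand{\mtol}{m_{\mathrm{tol}}}

\title{Comparing Is as Hard as Learning:\\
The Sample Complexity of Evaluability\\ for Every Integral Probability Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to decide which of two generative models is closer to the data. For every bounded integral probability metric (IPM), we show that four tasks have the same sample complexity, up to logarithmic factors and a constant factor in the accuracy: comparing two given models, estimating the distance to one given model, learning the data distribution, and uniform convergence over the test class. The common value is an explicit function of the fat-shattering dimension.

We also determine how much can be saved by allowing an approximation factor $c<3$. Let $\rho_p$ be the norm of the reflection $Z\mapsto 2\E Z-Z$ on $L_p$; it increases from $1$ to $3$ as $p$ goes from $2$ to $\infty$. If $c<\rho_p$, then for every IPM the saving at accuracy $\eps$ is at most a factor $\eps^{2-p}$ times a logarithm. If $c=\rho_p$, some IPM attains a saving of $\eps^{2-p}$.

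As an application, comparing two models in total variation on $d$ points takes $\Theta(d/(\eps^2\log d))$ samples for every $c<3$ and small $\eps\ge 1/d$, whereas $O(1/\eps^2)$ suffice at $c=3$. These results answer both quantitative questions on evaluability posed by Aiyer, Mansour, Moran, Shao and Waknine (2026).
\end{abstract}

\section{Introduction}

In its quantitative form, the fundamental theorem of PAC learning says that one combinatorial parameter determines the sample complexity of both learning and uniform convergence. For a class $\cF$ of real-valued functions on a domain $\cX$, this parameter is the fat-shattering dimension~\cite{ABCH,BL,Long}. The same parameter governs the learning of distributions. Indeed, uniform convergence over $\cF$ means that the empirical distribution approaches the true one in the integral probability metric (IPM)
\[
d_\cF(q,q^\star)=\sup_{f\in\cF}\bigl|\E_q f-\E_{q^\star}f\bigr|.
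\]
Total variation, the Wasserstein-1 distance, kernel discrepancies and neural network distances all have this form.

Evaluating generative models appears to be a much smaller task than learning. The evaluator is handed two models, receives samples from $q^\star$, and has to output a single bit saying which model is closer. If a factor of $3$ in the distance is tolerated, the task really is easy: the Scheff\'e test needs $O(1/\eps^2)$ samples for additive error $\eps$, however rich $\cF$ is~\cite{Yatracos,DL}. Bousquet, Kane and Moran~\cite{BKM} showed that for total variation on $d$ points, any smaller factor requires $\Omega(\sqrt d)$ samples. Building on this, Aiyer et al.~\cite{AMMS} for binary classes, and Aiyer, Mansour, Moran, Shao and Waknine~\cite{AMMSW} for real-valued classes, proved a dichotomy: a factor below $3$ is achievable from finitely many samples exactly when the IPM can be estimated from finitely many samples.

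The dichotomy separates finite sample complexity from infinite sample complexity, and so it does not tell us what evaluation costs in the metrics for which it is possible. The authors of~\cite{AMMSW} raised two questions, with finite domains as the test case. Is comparing models with factor $1$ about as expensive as estimating their distances? And how does the sample complexity change as the factor decreases from $3$ to $1$?

We answer both questions, on arbitrary domains. To state the results, call $\cF\subset[0,1]^\cX$ \emph{normalized} if $\sup_{f,x,x'}|f(x)-f(x')|=1$. Every nonzero bounded IPM is a constant multiple of the IPM of a normalized class: subtract from each function its infimum and rescale.\footnote{We assume the usual measurability conditions, which hold for instance if $\cF$ is countable. Logarithms are natural unless a base is indicated.} Each quantity below is the least $m\ge1$ for which the task can be performed from $m$ i.i.d.\ samples of $q^\star$, with success probability at least $2/3$ for all $q^\star$ and all given models. Algorithms may be randomized, and they know the given models completely.
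\begin{itemize}
\item \emph{Evaluation}, $\mevl^c(\eps)$: given $q_1,q_2$, output $b\in\{1,2\}$ with $d_\cF(q_b,q^\star)\le c\cdot d_\cF(q_{3-b},q^\star)+\eps$. Following~\cite{AMMS}, evaluation is \emph{strong} if $c=1$ and \emph{weak} if $c>1$.
\item \emph{Estimation}, $\mest(\eps)$: given $q$, output $d_\cF(q,q^\star)$ up to additive error $\eps$.
\item \emph{Learning}, $\mlrn(\eps)$: output a distribution $\hat q$ with $d_\cF(\hat q,q^\star)\le\eps$.
\item \emph{Uniform convergence}, $\muc(\eps)$: the same, with $\hat q$ required to be the empirical distribution.
\end{itemize}
The triangle inequality, and taking the median of nine estimates, give
\begin{equation}\label{eq:chain}
\tfrac19\mevl^1(2\eps)\le\mest(\eps)\le\mlrn(\eps)\le\muc(\eps),
\qquad \mevl^1(2\eps)\le\mlrn(\eps).
\end{equation}
Points $x_1,\dots,x_d$ are \emph{$\gamma$-shattered} if there are thresholds $r_1,\dots,r_d$ such that each $b\in\{\pm1\}^d$ has some $f_b\in\cF$ with $b_i(f_b(x_i)-r_i)\ge\gamma/2$ for all $i$. The fat-shattering dimension $\fat_\gamma(\cF)$ is the supremum of such $d$. Put
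\[
D(\eps)=\sup_{\eps\le\gamma\le1}\frac{\gamma^2\bigl(1+\fat_\gamma(\cF)\bigr)}{\eps^2}.
\]
Our first main result reverses~\eqref{eq:chain}.

\begin{mdframed}[backgroundcolor=theoremcolor,linewidth=0pt]
\begin{restatable}{theorem}{thmstrong}\label{thm:strong}
There is a universal constant $C$ such that the following hold for every normalized class $\cF$ and every $0<\eps\le1/C$.
\begin{enumerate}
\item If $m=\mevl^1(\eps)$, then $\muc(C\eps)\le C\,m\log(2m)\log^7(1/\eps)$.
\item If $m$ is any one of $\mevl^1(\eps)$, $\mest(\eps)$, $\mlrn(\eps)$, $\muc(\eps)$, then
\[
D(C\eps)\le C\,m\log^8(2m)\qquad\text{and}\qquad m\le C\,D(\eps/C)\log^2(1/\eps).
\]
\end{enumerate}
\end{restatable}
\end{mdframed}

We prove this in Section~\ref{sec:strong}. The first item is the new ingredient, and the second combines it with known bounds for uniform convergence. In words, a test set large enough to compare arbitrary pairs of models is nearly large enough to serve as an accurate model itself. No choice of test class avoids this. It also follows that the plug-in estimator of every bounded IPM has nearly optimal sample complexity. One logarithmic factor in the first item is necessary, by Corollary~\ref{cor:finite} below.

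\paragraph{Weak Evaluability.}
At $c=1$ evaluation saves essentially nothing over learning, while at $c=3$ the saving can be infinite. The transition is described by the constants
\[
\rho_p=\sup_{Z}\frac{\|2\E Z-Z\|_p}{\|Z\|_p},
\]
where $Z$ ranges over nonzero real random variables with finitely many values. They satisfy $2^{1-2/p}\le\rho_p\le3^{1-2/p}$ for $p\ge2$, and $p\mapsto\rho_p$ is an increasing bijection from $[2,\infty)$ onto $[1,3)$; see Lemma~\ref{lem:rho}.

\begin{mdframed}[backgroundcolor=theoremcolor,linewidth=0pt]
\begin{restatable}{theorem}{thmweak}\label{thm:weak}
Let $2<p<\infty$.
\begin{enumerate}
\item If $1\le c<\rho_p$, there is $C=C(c,p)$ such that for every normalized class and every $0<\eps\le1/C$,
\[
\muc(C\eps)\le C\,\eps^{2-p}\,m\log(2m),\qquad\text{where } m=\mevl^c(\eps).
\]
\item If $c=\rho_p$, there is a normalized class with $\mevl^c(\eps)=O(\eps^{-2})$ and $\muc(\eps)=\Omega(\eps^{-p})$.
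\end{enumerate}
\end{restatable}
\end{mdframed}

The proof is in Section~\ref{sec:weak}. Thus, writing $c=\rho_p$, the largest possible saving has exponent exactly $p-2$ in $1/\eps$, apart from the factor $\log(2m)$. For any fixed $c<3$ the saving is at most polynomial in $1/\eps$, so the dependence on the dimension of the class survives almost intact. In particular, the theorem recovers the impossibility part of the dichotomy of~\cite{AMMSW}, by an argument that does not need uniform convergence at the optimal scale. It also explains the number $3$: it is the limit of the norm of a reflection on $L_p$ as $p\to\infty$.

We do not know the optimal power of the logarithm in Theorem~\ref{thm:strong}. Also, Theorem~\ref{thm:weak} is sharp in the worst case over classes; finding a parameter that determines $\mevl^c$ for each individual class and each $1<c<3$ remains open.

\subsection{Finite Domains and Polynomial Growth}

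The proof of Theorem~\ref{thm:weak} gives sharper bounds for the two most common kinds of test class. The first corollary settles the finite-domain question of~\cite{AMMSW} up to constants.

\begin{restatable}{corollary}{corfinite}\label{cor:finite}
For every $1\le c<3$ there is $\eps_c>0$ such that every binary class of VC dimension $2\le d<\infty$ satisfies
\[
\mevl^c(\eps)=\Omega_c\Bigl(\frac{d}{\eps^2\log d}\Bigr)\qquad\text{for all }0<\eps\le\eps_c.
\]
For total variation on $d$ points and $1/d\le\eps\le\eps_c$, both $\mevl^c(\eps)$ and $\mest(\eps)$ are $\Theta_c\bigl(d/(\eps^2\log d)\bigr)$.
\end{restatable}

For total variation there is therefore no gradual trade-off. Factor $2.99$ costs as much as estimation, up to a constant, and factor $3$ costs $O(1/\eps^2)$.

\begin{restatable}{corollary}{corpoly}\label{cor:poly}
Let $\cF$ be a uniformly bounded class with $\fat_\gamma(\cF)=\Theta(\gamma^{-p})$ as $\gamma\to0$, where $p>2$. If $1\le c<\rho_p$, then as $\eps\to0$,
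\[
\mevl^c(\eps)=\Omega\Bigl(\frac{\eps^{-p}}{\log(1/\eps)}\Bigr)\qquad\text{and}\qquad\mevl^c(\eps)=O(\eps^{-p}).
\]
\end{restatable}

This applies, for example, to the Wasserstein-1 distance on the cube of dimension $p\ge3$. It also applies to the example behind the second item of Theorem~\ref{thm:weak}, for which the exponent drops from $p$ to $2$ exactly at $c=\rho_p$. Both corollaries are proved in Section~\ref{sec:cors}.

\subsection{Approximate Estimability}

Since a multiplicative factor makes comparison cheaper, one might expect it to make estimation cheaper too. Let $\mtol^K(\eps)$ be the sample complexity of \emph{tolerant testing}: given $q$, distinguish $d_\cF(q,q^\star)\le\eps$ from $d_\cF(q,q^\star)\ge K\eps$. Our last result shows that no constant gap $K$ yields a polynomial saving.

\begin{mdframed}[backgroundcolor=theoremcolor,linewidth=0pt]
\begin{restatable}{theorem}{thmtol}\label{thm:tol}
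For every $K\ge2$ and $\eta>0$ there is $C=C(K,\eta)$ such that for every normalized class and every $0<\eps\le1/C$,
\[
\muc(C\eps)\le C\,\eps^{-\eta}\,m\log(2m),\qquad\text{where } m=\mtol^K(\eps).
\]
\end{restatable}
\end{mdframed}

The proof is in Section~\ref{sec:tol}.

\section{Related Work}

IPMs were systematized by M\"uller~\cite{Muller}, and their plug-in estimators were analyzed by Sriperumbudur et al.~\cite{SFGSL}. Upper bounds in terms of the fat-shattering dimension follow from the work of Alon et al.~\cite{ABCH}, Mendelson and Vershynin~\cite{MV}, and Rudelson and Vershynin~\cite{RV}. The optimal scale for uniform convergence was found in~\cite{AMMSW} and studied further by Alon, Hanneke, Moran and Waknine~\cite{AHMW}. Evaluability was introduced in~\cite{AMMS}. The factor-$3$ lower bounds of~\cite{AMMS,AMMSW} embed the total variation instance of~\cite{BKM}, whose birthday argument accounts for the bound $\sqrt d$.

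The closest precedents for Theorem~\ref{thm:strong} concern the estimation of particular metrics. For total variation on $d$ points, Valiant and Valiant~\cite{VV} found the rate $d/\log d$, and Jiao, Han and Weissman~\cite{JHW} determined the dependence on the accuracy. Canonne et al.~\cite{CJKL} treated tolerant testing in this metric. Liang~\cite{Liang} proved that estimating a Besov IPM is as hard as learning in it, up to a logarithmic factor, and Niles-Weed and Rigollet~\cite{NWR} proved such a statement for Wasserstein distances. These proofs use the structure of the metric at hand. We are not aware of an earlier result of this kind for arbitrary real-valued test classes. Moreover, a lower bound for estimation does not by itself give one for comparison.

Several of our tools have well-known sources. Lower bounds through priors with matching moments go back to Lepski, Nemirovski and Spokoiny~\cite{LNS}; see also~\cite{CaiLow}. We use Poissonization with approximately normalized weights as in Wu and Yang~\cite{WuYang}, and we place the hard instance at random points, an idea also used in~\cite{NWR}. The low-pass estimate in Lemma~\ref{lem:poisson} is a form of the classical approximation of analytic functions by band-limited ones~\cite{Achieser}. Extracting $L_p$ behavior from the growth of Rademacher averages is in the spirit of Maurey and Pisier~\cite{MP} and Krivine~\cite{Krivine}, although we use the tensor power trick in place of their theorems.

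\section{Proof Overviews}

\subsection{Proof Overview of Theorem~\ref{thm:strong}}

Fix a distribution $\mu$, and let $\psi(N)$ be the unnormalized Rademacher average of $\cF$ on $N$ points drawn from $\mu$. The error of uniform convergence is about $\psi(N)/N$. For the simplest classes $\psi(N)$ grows like $\sqrt N$, so that $\psi(N)\approx2\psi(N/4)$. We show that an accurate evaluator forces approximately the same recurrence as an upper bound.

Draw $N$ points from $\mu$ and give them nearly equal weights. Perturb the weights by independent copies of a random variable $U$, multiplied by random signs. The resulting distance in $d_\cF$ is concentrated, and after rescaling its mean is a seminorm $[U]_N$ that depends only on the law of $|U|$. We have no formula for this seminorm, but we know it on indicators: $[\one_A]_N\approx\psi(N\Pr(A))$.

Let $a=\E U$. Take the two models to be the perturbations by $-a$ and $a$, and the ground truth to be the perturbation by $U-a$. The two distances are then $[U]_N$ and $[2a-U]_N$. If the ground truth is instead the perturbation by $a-U$, the distances are exchanged. Hence, if samples cannot distinguish these two ground truths, a $c$-weak evaluator can exist only when
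\[
[\,2\E U-U\,]_N\le c\,[U]_N+\text{small error}.
\]
We call this the \emph{reflection inequality}. When $U$ is the indicator of an event of probability $1/4$, its reflection equals $\pm1/2$ everywhere. For $c=1$ we get $\psi(N)\le2\psi(N/4)+\text{small error}$, as desired.

The difficulty is that $U-a$ and $a-U$ share only their first two moments, which is too little for indistinguishability when the sample is large. We repair this by altering a small random set of weights. Since the seminorm is unknown, the alteration has to be negligible for every test class simultaneously. Lemma~\ref{lem:poisson} provides such an alteration, and the two matching moments are what make it small enough.

\subsection{Proof Overview of Theorems~\ref{thm:weak} and~\ref{thm:tol}}

Suppose that $\psi(N)$ grows at least like $N^{1/r}$, where $1/r+1/p=1$. If $[\,\cdot\,]_N$ were the $L_r$ norm, the reflection inequality would give $c\ge\rho_r=\rho_p$. In general we can compare the two only on indicators, and passing to other functions loses a factor that would destroy the threshold. We therefore apply $k$ reflections in succession on a product space. The gap between $c^k$ and $\rho_p^k$ is exponential in $k$, whereas the loss from passing to indicators is polynomial. For the matching upper bound, we show that the Scheff\'e test achieves factor $\rho_p$ in the $\ell_r$ distance.

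For Theorem~\ref{thm:tol}, we compare a dense perturbation with a very sparse one of the same variance. If $\psi(N)$ grows faster than $\sqrt N$ by a power of $N$, their distances from the model differ by an arbitrarily large factor.

\section{Proofs of Indistinguishability Results}

Throughout the proofs $\cF$ is normalized. The letter $C$ denotes a constant that may change between occurrences. It is universal unless we say otherwise.

\subsection{Rademacher Lemmas}

Fix a distribution $\mu$ on $\cX$. For a finite signed measure $\nu$ define
\[
\|\nu\|=\sup_{f\in\cF}\Bigl|\int(f-\E_\mu f)\,d\nu\Bigr|.
\]
For distributions $q,q'$ we have $\|q-q'\|=d_\cF(q,q')$ and $\|q\|=d_\cF(q,\mu)\le1$. Let $x_1,x_2,\dots$ be drawn from $\mu$, let $\sigma_1,\sigma_2,\dots$ be uniform signs, and let $U_1,U_2,\dots$ be copies of an integrable random variable $U$, all independent. Define
\[
[U]_N=\E\Bigl\|\sum_{i=1}^N\sigma_iU_i\delta_{x_i}\Bigr\|,\qquad
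\psi(N)=[1]_N,\qquad
\Psi_N=\max_{1\le s\le N}\frac{\psi(s)}{\sqrt s},
\]
with $\psi(0)=0$. None of our constants depends on $\mu$.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item We have $0\le\psi(s+1)-\psi(s)\le1$, and $\psi(s)/s$ is nonincreasing.
\item $[\,\cdot\,]_N$ is a seminorm, and $|U|\le|V|$ implies $[U]_N\le[V]_N$.
\item $\E\|\sum_{i\le N}U_i\delta_{x_i}\|\le2[U]_N$. In particular, if $\psi(n)/n\le\eps$ for every $\mu$, then $\muc(6\eps)\le n$.
\item For every event $A$ and integer $s\ge0$, $\bigl|[\one_A]_N-\psi(s)\bigr|\le\sqrt N+|s-N\Pr(A)|$.
\item $[U]_N\le\sqrt N\,\Psi_N\int_0^\infty\sqrt{\Pr(|U|>t)}\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $(t_i)\mapsto\E_\sigma\|\sum_i\sigma_it_i\delta_{x_i}\|$ is a seminorm and is even in each variable, so it is nondecreasing in each $|t_i|$. This gives item~2 and, since $\|\delta_x\|\le1$, the first part of item~1. A sum of $s+1$ vectors is $1/s$ times the total of its $s+1$ leave-one-out sums, so $\psi(s+1)\le\frac{s+1}{s}\psi(s)$. Item~3 is the standard symmetrization inequality, applied conditionally on the $U_i$ to the centered functions $f-\E_\mu f$, followed by Markov's inequality.

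Next, $[\one_A]_N=\E\psi(B)$, where $B$ is binomial with parameters $N$ and $\Pr(A)$. Since $\psi$ is $1$-Lipschitz, item~4 follows. We also get $[\one_A]_N\le\Psi_N\E\sqrt B\le\Psi_N\sqrt{N\Pr(A)}$. Writing $|U|=\int_0^\infty\one_{\{|U|>t\}}\,dt$ gives item~5.
\end{proof}

We use one substantial external result. Dudley's inequality, combined with the equivalence of the entropy and dimension integrals~\cite[Theorem~1.2]{RV} for the restriction of the class to the sample, gives for every $\cF\subset[0,1]^\cX$
\begin{equation}\label{eq:RV}
\frac{\psi(n)}{n}\le\frac{C}{\sqrt n}\Bigl(1+\int_0^1\sqrt{\min\{n,\fat_t(\cF)\}}\,dt\Bigr).
\end{equation}
The next lemma collects standard bounds.

\begin{lemma}\label{lem:standard}
\leavevmode
\begin{enumerate}
\item $\mevl^c(\eps)\ge1/(C\eps^2)$ for $\eps\le1/8$ and all $c$, and $\mtol^K(\eps)\ge1/(CK^2\eps^2)$ for $\eps\le1/(8K)$.
\item If $\fat_\gamma(\cF)\ge2n$, then $\psi(n)/n\ge\gamma/4$ for some $\mu$.
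\item For $\eps\le1/C$ we have $D(C\eps)/C\le\muc(\eps)\le C\,D(\eps/C)\log^2(1/\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $x,x'$ with $d_\cF(\delta_x,\delta_{x'})\ge1/2$, and consider distributions on $\{x,x'\}$. Let $q_1,q_2$ give $x$ mass $1/2\pm2\eps$. Their distance exceeds $\eps$, so when $q^\star\in\{q_1,q_2\}$ an evaluator must identify $q^\star$. Similarly, a tolerant tester must distinguish mass $1/2$ from mass $1/2+2K\eps$. The usual bound for distinguishing two coins proves item~1.

Let $q,q'$ be supported on a $\gamma$-shattered set, and let $b$ be the sign pattern of $q-q'$. Then $\int(f_b-f_{-b})\,d(q-q')\ge\gamma\|q-q'\|_1$, and so
\begin{equation}\label{eq:TV}
d_\cF(q,q')\ge\gamma\,\TV(q,q').
\end{equation}
If $\mu$ is uniform on $2n$ shattered points, every empirical distribution of $n$ samples is therefore at distance at least $\gamma/2$ from $\mu$. With Lemma~\ref{lem:basic}(3), this gives item~2.

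Learning a distribution on $d\ge2$ points to total variation error $\delta\le1/C$ requires $\Omega(d/\delta^2)$ samples (see, e.g.,~\cite{Canonne}). By~\eqref{eq:TV}, $\muc(\eps)=\Omega(\gamma^2\fat_\gamma(\cF)/\eps^2)$ whenever $\gamma\ge C\eps$ and $\fat_\gamma(\cF)\ge2$. The other scales are covered by item~1 and~\eqref{eq:chain}. For the upper bound in item~3, use $\fat_t(\cF)\le D(\eps)\eps^2/t^2$ for $t\ge\eps$, and $D(\eps)\ge\eps^{-2}$, in~\eqref{eq:RV}. This yields $\psi(n)/n\le C\eps+C\eps\sqrt{D(\eps)/n}\,\log(1/\eps)$. Now apply Lemma~\ref{lem:basic}(3) and rescale $\eps$.
\end{proof}

\subsection{From Two Matching Moments to Indistinguishability}

For a random variable $W\ge0$, let $\Poi(W)$ denote the corresponding mixture of Poisson distributions.

\begin{lemma}[Rare Corrections]\label{lem:poisson}
Let $\tau>0$ and $0<h\le1$ satisfy $\tau h^2\le1/8$. Let $\Lambda\ge2$ and $\lambda=h/\Lambda$. Suppose that $\theta^+,\theta^-$ take values in $[-1,1]$ and have the same first two moments. Then there are $W^+,W^-\ge0$, which are randomized functions of $\theta^+,\theta^-$ respectively, such that
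\[
\TV\bigl(\Poi(\tau W^+),\Poi(\tau W^-)\bigr)\le C\exp\Bigl(-\frac{1}{32\tau h^2}\Bigr),
\]
and each correction $J=W^\pm-1-\lambda\theta^\pm$ satisfies
\begin{equation}\label{eq:junk}
\E|J|\le\frac{C\lambda}{\Lambda^2},\qquad
\E J^2\le C\lambda^2,\qquad
\int_0^\infty\sqrt{\Pr(|J|>t)}\,dt\le\frac{C\lambda}{\sqrt\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Define the entire functions
\[
\chi(u)=\Bigl(\frac{\sin(u/12)}{u/12}\Bigr)^6,\qquad
\varphi(u)=\frac{\sin u}{\pi u}\,\chi(u),\qquad
\varphi_h(u)=\frac1h\,\varphi\Bigl(\frac uh\Bigr).
\]
On the real line, $\varphi$ and its first three derivatives are at most $C(1+|u|)^{-7}$ in absolute value.

\emph{Step 1: Poisson tests see only low frequencies.}
For $g:\{0,1,2,\dots\}\to[-1,1]$, let
\[
H(z)=e^{-\tau z^2}\sum_{k\ge0}g(k)\frac{(\tau z^2)^k}{k!}.
\]
For real $z$, this is the mean of $g$ under $\Poi(\tau z^2)$. The function $H$ is entire, and $|H(z)|\le e^{\tau(|z|^2-\operatorname{Re}z^2)}=e^{2\tau(\operatorname{Im}z)^2}$. Put $y=1/(8\tau h^2)\ge1$. We claim that for every real $z_0$,
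\begin{equation}\label{eq:lowpass}
\Bigl|\int_\R H(z)\varphi_h(z-z_0)\,dz-H(z_0)\Bigr|\le Ce^{-y/4}.
\end{equation}
The integral equals $\int_\R G(u)\frac{\sin u}{\pi u}\,du$, where $G(u)=H(z_0+hu)\chi(u)$. In the strip $|\operatorname{Im}u|\le y$ we have $|G(u)|\le Ce^{2\tau h^2y^2+y/2}|u|^{-6}=Ce^{3y/4}|u|^{-6}$. Move the contour to $\operatorname{Im}u=-y$, write $\sin u=(e^{iu}-e^{-iu})/(2i)$, and move the term with $e^{iu}$ to $\operatorname{Im}u=y$. By the residue theorem, the integral is
\[
G(0)+\frac1{2\pi i}\int_{\operatorname{Im}u=y}\frac{G(u)e^{iu}}{u}\,du
-\frac1{2\pi i}\int_{\operatorname{Im}u=-y}\frac{G(u)e^{-iu}}{u}\,du.
\]
Both exponentials have modulus $e^{-y}$ on their lines, and $G(0)=H(z_0)$. This proves~\eqref{eq:lowpass}.

\emph{Step 2: the low-frequency discrepancy is small.}
Let $Z_0^\pm=\sqrt{1+\lambda\theta^\pm}$ and
\[
\omega(z)=\E\varphi_h(z-Z_0^+)-\E\varphi_h(z-Z_0^-),\qquad z\in\R.
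\]
For $|t|\le\lambda\le h/2$ we have $|\sqrt{1+t}-1|\le h$. Since $h\le1$, the third derivative of $t\mapsto\varphi_h(z-\sqrt{1+t})$ on this interval is at most $Ch^{-4}(1+|z-1|/h)^{-7}$ in absolute value. Expand this function to second order at $t=0$. The quadratic polynomial has the same mean at $\lambda\theta^+$ and $\lambda\theta^-$, so
\begin{equation}\label{eq:omega}
|\omega(z)|\le\frac{C}{\Lambda^3h}\Bigl(1+\frac{|z-1|}{h}\Bigr)^{-7}.
\end{equation}

\emph{Step 3: cancelling the discrepancy.}
Since $\int\omega=0$, the positive and negative parts $\omega_+,\omega_-$ have the same integral $\xi$. With probability $1/(1+\xi)$ set $Z^\pm=Z_0^\pm$. Otherwise draw $Z^+$ from the density $\omega_-/\xi$ and $Z^-$ from the density $\omega_+/\xi$. Let $W^\pm=(Z^\pm)^2$. For every $g$, equation~\eqref{eq:lowpass} gives
\[
|\E H(Z^+)-\E H(Z^-)|=\frac{1}{1+\xi}\Bigl|\E H(Z_0^+)-\E H(Z_0^-)-\int H\omega\Bigr|\le Ce^{-y/4},
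\]
which is the total variation bound.

In the first case of the construction, $J=0$. In the second case, writing $|Z^\pm-1|=hu$, we have $|J|\le2hu+h^2u^2+\lambda\le h(1+u)^2$. Thus~\eqref{eq:omega} implies
\[
\Pr(|J|>th)\le C\Lambda^{-3}\min\{1,t^{-3}\}\qquad\text{for all }t>0.
\]
Integrating, and using $h=\Lambda\lambda$, gives all three bounds in~\eqref{eq:junk}.
\end{proof}

\subsection{Lower Bound Construction}

Consider a finite probability space with a partition $\cG$, and four random variables $\theta^+,\theta^-,a_1,a_2$ on it with values in $[-1,1]$. Call them \emph{admissible} if $a_1,a_2$ are constant on each part of $\cG$, and $\theta^+,\theta^-$ have the same first two moments conditionally on each part.

\begin{lemma}[Two Ground Truths]\label{lem:worlds}
There are universal constants $C_0,\Lambda_0$ with the following property. Let $N,m\ge1$ and $\Lambda\ge\Lambda_0$, and put
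\[
\lambda_*=\frac{1}{C_0\Lambda\bigl(1+\sqrt{m\log(2N)/N}\bigr)},\qquad
\Gamma=C_0\sqrt N\Bigl(1+\frac{\Psi_N}{\sqrt\Lambda}\Bigr).
\]
For all admissible $\theta^+,\theta^-,a_1,a_2$ and all $0<\lambda\le\lambda_*$, there are random finitely supported distributions $q_1,q_2,q^+,q^-$ such that:
\begin{enumerate}
\item For each sign, with probability at least $0.99$,
\[
\Bigl|\frac N\lambda\,d_\cF(q_b,q^\pm)-[\theta^\pm-a_b]_N\Bigr|\le\Gamma\qquad\text{for both }b\in\{1,2\}.
\]
\item If $S^\pm$ consists of $m$ independent samples from $q^\pm$, then the laws of $(q_1,q_2,S^+)$ and $(q_1,q_2,S^-)$ are at total variation distance at most $0.2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $N$ independent points of the finite probability space, independently of the $x_i$ and $\sigma_i$. Let $G_i$ be the part containing the $i$th point, and let $\theta_i^\pm,a_{b,i}$ be the values of the variables there. Call $(x_i,\sigma_i,G_i)_{i\le N}$ the \emph{public data}.

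Set $\tau=100m/N$ and $h=\Lambda\lambda$. Then $h\le1/C_0$ and $\tau h^2\le100/(C_0^2\log(2N))$. For large $C_0$ we may apply Lemma~\ref{lem:poisson} to $\sigma_i\theta_i^+,\sigma_i\theta_i^-$, conditionally on $(\sigma_i,G_i)$ and independently for each $i$. We obtain weights $W_i^\pm=1+\lambda\sigma_i\theta_i^\pm+J_i^\pm$ whose Poisson mixtures, given the public data, are at total variation distance at most $0.1/N$. For each sign the $J_i^\pm$ are i.i.d., are independent of the $x_i$, and satisfy~\eqref{eq:junk}, because the tail bound proving~\eqref{eq:junk} holds under every conditioning. By Lemma~\ref{lem:basic}(5),
\begin{equation}\label{eq:junknorm}
[J^\pm]_N\le C\lambda\sqrt{N/\Lambda}\;\Psi_N.
\end{equation}
Define
\[
\nu_b=\sum_{i=1}^N(1+\lambda\sigma_ia_{b,i})\delta_{x_i},\qquad
\nu^\pm=\sum_{i=1}^NW_i^\pm\delta_{x_i},
\]
and let $q_b,q^\pm$ be these measures divided by their total masses. The models $q_1,q_2$ are functions of the public data.

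\emph{Distances.}
Let $\nu$ be any of the four measures, let $q$ be its normalization, and let $\Delta=\nu(\cX)-N$. The terms containing $\sigma_i$ explicitly have mean zero, so~\eqref{eq:junk} gives $|\E\Delta|\le CN\lambda/\Lambda^2$ and $\operatorname{Var}\Delta\le CN\lambda^2$. In particular $\E|\Delta|\le CN\lambda\le CN/\Lambda_0$. For large $\Lambda_0$, we therefore have $\nu(\cX)\ge N/2$ with probability at least $0.999$. On this event, using $\|q\|\le1$,
\[
\|Nq-\nu\|=|\Delta|\,\|q\|\le|\Delta-\E\Delta|+\frac{2|\E\Delta|}{N}\|\nu\|.
\]
By Lemma~\ref{lem:basic} and~\eqref{eq:junknorm}, $\E\|\nu\|\le C\sqrt N\Psi_N$. Hence the right side has mean at most $C\lambda\sqrt N(1+\Psi_N/\Lambda^2)$.

It remains to consider the unnormalized difference
\[
\nu^\pm-\nu_b=\lambda\sum_{i=1}^N\sigma_i(\theta_i^\pm-a_{b,i})\delta_{x_i}+\sum_{i=1}^NJ_i^\pm\delta_{x_i}.
\]
The norm of the first term has mean $\lambda[\theta^\pm-a_b]_N$. Changing one summand changes this norm by at most $4\lambda$, so its variance is at most $CN\lambda^2$ by the Efron--Stein inequality. The second term has expected norm at most $2[J^\pm]_N$. Together with~\eqref{eq:junknorm}, Markov's inequality proves item~1 for large $C_0$.

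\emph{Indistinguishability.}
Given the weights, draw independent counts $Y_i^\pm\sim\Poi(\tau W_i^\pm)$. Given only the public data, these counts are still independent over $i$. Thus the joint laws of the public data and the counts, for the two signs, are at distance at most $N\cdot0.1/N=0.1$.

List each $x_i$ with multiplicity $Y_i^\pm$, in uniformly random order. Given $\nu^\pm$, the public data and the length of the list, its entries are independent samples from $q^\pm$. If $\nu^\pm(\cX)\ge N/2$, the length is Poisson with mean at least $50m$, and by Chebyshev's inequality it is less than $m$ with probability at most $0.03$. Taking the first $m$ entries therefore simulates $(q_1,q_2,S^\pm)$ to within total variation $0.04$. The simulation does not use the sign, so the distance in item~2 is at most $0.1+2\cdot0.04\le0.2$.
\end{proof}

We will use the lemma in the following way. Suppose that, on the events in item~1, a task has a unique correct answer, which is different for the two signs. An algorithm solving the task with $m$ samples would then identify each sign with probability at least $0.99\cdot2/3=0.66$. Since $0.66-0.34>0.2$, this contradicts item~2.

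\section{Proofs of Evaluability Results}

In this section $m$ denotes the sample complexity at accuracy $\eps$ of the task under discussion. We may assume that $m$ is finite. Write
\[
\err(N)=\eps\Bigl(N+\sqrt{Nm\log(2N)}\Bigr).
\]
By Lemma~\ref{lem:standard}(1),
\begin{equation}\label{eq:absorb}
\eps^{-2}\le Cm\qquad\text{and hence}\qquad\sqrt N\le C\,\err(N),
\end{equation}
where $C$ depends on $K$ in the case of tolerant testing.

\subsection{The Reflection Inequality}

\begin{lemma}[Reflection Inequality]\label{lem:reflect}
Let $1\le c\le3$, $\eps\le1/8$ and $m=\mevl^c(\eps)$. Let $U$ be a random variable with $|U|\le1$ on a finite probability space, let $\cG$ be a partition, and let $V=2\E[U\mid\cG]-U$. Then for all $N\ge1$ and $\Lambda\ge\Lambda_0$,
\[
[V]_N\le c\,[U]_N+C\sqrt{N/\Lambda}\;\Psi_N+C\Lambda\,\err(N).
\]
\end{lemma}

\begin{proof}
Let $a=\E[U\mid\cG]$. The variables $\theta^\pm=\pm(U-a)/2$, $a_1=-a/2$ and $a_2=a/2$ are admissible, and
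\[
|\theta^+-a_1|=|\theta^--a_2|=\frac{|U|}2,\qquad
|\theta^+-a_2|=|\theta^--a_1|=\frac{|V|}2.
\]
Apply Lemma~\ref{lem:worlds} with $\lambda=\lambda_*$, and suppose that
\[
\tfrac12[V]_N-\Gamma>c\bigl(\tfrac12[U]_N+\Gamma\bigr)+\eps N/\lambda_*.
\]
On the events in item~1 of that lemma, the only correct output is then $1$ for $q^\star=q^+$ and $2$ for $q^\star=q^-$. This is impossible, so $[V]_N\le c[U]_N+8\Gamma+2\eps N/\lambda_*$. Finally, $\eps N/\lambda_*=C_0\Lambda\,\err(N)$, and the term $C_0\sqrt N$ in $\Gamma$ is absorbed by~\eqref{eq:absorb}.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:strong}}\label{sec:strong}

\thmstrong*

\begin{proof}
Let $m=\mevl^1(\eps)$, and let $n=4^L$ be the least power of $4$ that is at least $m\log(2m)\log^7(1/\eps)$. By~\eqref{eq:absorb}, $\log(2n)\le C\log(2m)$. For the first item, it suffices by Lemma~\ref{lem:basic}(3) to show that $\psi(n)/n\le C\eps$ for every $\mu$.

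For $0\le i\le L$, put $s_i=n/4^i$ and $u_i=\psi(s_i)/\sqrt{s_i}$. Choose $j$ to maximize $\sqrt{j+1}\,u_j$, and let $N=s_j$. We claim that
\begin{equation}\label{eq:uj}
u_j\le C(j+2)^3\,\frac{\err(N)}{\sqrt N}.
\end{equation}
If $j=L$, then $N=1$ and $u_j\le1$, so this follows from~\eqref{eq:absorb}. Suppose $j<L$. By the choice of $j$, we have $u_i\le u_j$ for all $i\ge j$. As $\psi$ is nondecreasing, this gives $\Psi_N\le2u_j$. The choice of $j$ also gives
\[
u_{j+1}\le u_j\sqrt{\frac{j+1}{j+2}}\le u_j-\frac{u_j}{2(j+2)}.
\]
Apply Lemma~\ref{lem:reflect} with $c=1$, the trivial partition, and $U=\one_A$ with $\Pr(A)=1/4$. Then $|V|=1/2$, so $[V]_N=\psi(N)/2$, while $[U]_N\le\psi(N/4)+\sqrt N$ by Lemma~\ref{lem:basic}(4). Multiplying by $2/\sqrt N$ and using~\eqref{eq:absorb}, we obtain
\[
\frac{u_j}{2(j+2)}\le u_j-u_{j+1}\le\frac{Cu_j}{\sqrt\Lambda}+C\Lambda\,\frac{\err(N)}{\sqrt N}.
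\]
Take $\Lambda$ to be a sufficiently large constant multiple of $(j+2)^2$. The first term on the right is then at most half of the left side, which proves~\eqref{eq:uj}.

Now $\psi(n)/n=u_0/\sqrt n\le\sqrt{j+1}\,u_j/\sqrt n$. If $j\ge2\log_2(1/\eps)$, the trivial bound $u_j\le\sqrt N$ gives
\[
\frac{\psi(n)}n\le\sqrt{j+1}\;2^{-j}\le2^{-j/2}\le\eps.
\]
Otherwise $j+2\le C\log(1/\eps)$, and~\eqref{eq:uj} with the choice of $n$ gives
\[
\frac{\psi(n)}n\le C\eps\,(j+2)^{7/2}\Bigl(2^{-j}+\sqrt{\frac{m\log(2n)}{n}}\Bigr)\le C\eps.
\]
This proves the first item.

If $m$ is any of the four sample complexities, then $\mevl^1(2\eps)\le9m$ and $m\le\muc(\eps/2)$ by~\eqref{eq:chain}. In particular $\log(1/\eps)\le C\log(2m)$. The second item now follows from the first, applied at accuracy $2\eps$, and Lemma~\ref{lem:standard}(3).
\end{proof}

\subsection{Proof for Theorem~\ref{thm:weak}}\label{sec:weak}

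Write $TZ=2\E Z-Z$, and let $r=p/(p-1)$ be the exponent conjugate to $p$. In this subsection, constants may depend on $c$ and $p$.

\begin{lemma}\label{lem:rho}
For $2\le p<\infty$ we have $\rho_p=\rho_r$ and $2^{1-2/p}\le\rho_p\le3^{1-2/p}$. The function $p\mapsto\rho_p$ is continuous and strictly increasing on $[2,\infty)$, and tends to $3$.
\end{lemma}

\begin{proof}
The operator $T$ is self-adjoint, so $\rho_p=\rho_r$. It is an isometry of $L_2$ and has norm at most $3$ on $L_1$. By the Riesz convexity theorem, $\log\rho_r$ is convex in $1/r$, which gives continuity and the upper bound. For $Z=\one_A$ with $\Pr(A)=\beta\le1/2$,
\[
\|TZ\|_r^r/\|Z\|_r^r=(1-2\beta)^r+2^r\beta^{r-1}(1-\beta).
\]
Taking $\beta=1/4$ gives the lower bound. A convex function that vanishes at $1/r=1/2$ and is positive for $1/r>1/2$ is strictly increasing there. Finally, the displayed ratio tends to $3-4\beta$ as $r\to1$, and $\beta$ can be arbitrarily small.
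\end{proof}

\begin{lemma}[Amplification]\label{lem:tensor}
Let $p>2$ and $1\le c<\rho_p$. There are a finite probability space $\Omega$, an integer $k$, events $A,B\subset\Omega^k$ with probabilities $0<\alpha\le\beta$ respectively, and a number $t\ge2c^k(\alpha/\beta)^{1/r}$, such that $|T^{\otimes k}\one_A|\ge t\one_B$.
\end{lemma}

\begin{proof}
Since $c<\rho_r$, there is $Z$ on a finite space $\Omega$ with $\|Z\|_r=1$ and $\|TZ\|_r=c'>c$. Partition $\Omega^k$ into its orbits under permutations of the coordinates. Their number is $P\le(k+1)^{|\Omega|}$. The function $Z^{\otimes k}$ is constant on orbits, so $Z^{\otimes k}=\sum_Az_A\one_A$ with $\|z_A\one_A\|_r\le1$. As $\|T^{\otimes k}Z^{\otimes k}\|_r=(c')^k$, some orbit $A$ satisfies
\[
\|T^{\otimes k}\one_A\|_r\ge(c')^k\alpha^{1/r}/P,\qquad\alpha=\Pr(A)>0.
\]
The function $|T^{\otimes k}\one_A|$ is also constant on orbits. So there is an orbit $B$, of probability $\beta$, on which its value $t$ satisfies $t\beta^{1/r}\ge(c')^k\alpha^{1/r}/P^2$. Choose $k$ so that $(c')^k/P^2\ge2c^k$.

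It remains to check that $\alpha\le\beta$. Since $T^{\otimes k}$ is an isometry of $L_2$, we have $t\le(\alpha/\beta)^{1/2}$. Hence $(\alpha/\beta)^{1/r}\le(\alpha/\beta)^{1/2}$, and $1/r>1/2$ gives the claim.
\end{proof}

Call an integer $s\ge1$ \emph{$p$-critical} if $\psi(s')\le(s'/s)^{1/r}\psi(s)$ for all integers $0\le s'\le s$. Any maximizer of $\psi(s)/s^{1/r}$ over $1\le s\le n$ is $p$-critical. If $s$ is $p$-critical and $N\ge s$, then
\begin{equation}\label{eq:Psi}
\sqrt N\,\Psi_N\le\frac Ns\,\psi(s).
\end{equation}
Indeed, $\psi(s')/\sqrt{s'}\le\psi(s)/\sqrt s$ for $s'\le s$ because $1/r>1/2$, and $\psi(s')\le s'\psi(s)/s$ for $s'\ge s$.

\begin{lemma}\label{lem:critical}
Let $p>2$, $1\le c<\rho_p$, $\eps\le1/8$ and $m=\mevl^c(\eps)$. Then every $p$-critical $s$ satisfies $\psi(s)\le C\,\err(s)$.
\end{lemma}

\begin{proof}
Take the objects of Lemma~\ref{lem:tensor}, which depend only on $c$ and $p$, and let $N=\lceil s/\beta\rceil$. Then $s\le N\le2s/\beta$ and $\err(N)\le C\,\err(s)$.

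Write $T^{\otimes k}=T_k\cdots T_1$, where $T_i$ acts on coordinate $i$. Then $T_iU=2\E[U\mid\cG_i]-U$, where $\cG_i$ is the partition by the other coordinates. Each function $T_i\cdots T_1\one_A$ is bounded by $3^k$ in absolute value. Applying Lemma~\ref{lem:reflect} $k$ times, to these functions divided by $3^k$, and then using~\eqref{eq:Psi}, we get
\[
t\,[\one_B]_N\le[T^{\otimes k}\one_A]_N\le c^k[\one_A]_N+\frac{C\psi(s)}{\sqrt\Lambda}+C\Lambda\,\err(s).
\]
By Lemma~\ref{lem:basic}(4), and by criticality together with $\alpha\le\beta$,
\[
[\one_B]_N\ge\psi(s)-2\sqrt N,\qquad
[\one_A]_N\le\psi(\lfloor\alpha s/\beta\rfloor)+3\sqrt N\le(\alpha/\beta)^{1/r}\psi(s)+3\sqrt N.
\]
Divide by $t\ge2c^k(\alpha/\beta)^{1/r}$ and use~\eqref{eq:absorb} to obtain
\[
\psi(s)\le\frac{\psi(s)}2+\frac{C\psi(s)}{\sqrt\Lambda}+C\Lambda\,\err(s).
\]
Here $C$ does not depend on $\Lambda$, so a large constant $\Lambda$ finishes the proof.
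\end{proof}

\thmweak*

\begin{proof}
For the first item, fix $\mu$ and $n$, and let $s$ maximize $\psi(s)/s^{1/r}$ over $1\le s\le n$. Then $\psi(n)/n\le(s/n)^{1/p}\psi(s)/s$. By Lemma~\ref{lem:critical} and $\psi(s)\le s$,
\[
\frac{\psi(s)}s\le C\eps+C\min\Bigl\{1,\sqrt{\frac{\eps^2m\log(2n)}{s}}\Bigr\}.
\]
Since $\min\{1,\sqrt v\}\le v^{1/p}$ for $v\ge0$, the dependence on $s$ cancels, and
\begin{equation}\label{eq:master}
\frac{\psi(n)}n\le C\eps+C\Bigl(\frac{\eps^2m\log(2n)}{n}\Bigr)^{1/p}\qquad\text{for all }\mu\text{ and }n.
\end{equation}
Take $n=\lceil\eps^{2-p}m\log(2m)\rceil$. By~\eqref{eq:absorb}, $\log(2n)\le C\log(2m)$, so the right side is at most $C\eps$. Lemma~\ref{lem:basic}(3) completes the proof of the first item.

For the second item, let $\cX=\mathbb N$ and take the unit ball of $\ell_p$ as the test class. Its IPM is $\|q-q'\|_r$. Normalization only multiplies the metric by a constant, so we work with $\|\cdot\|_r$ directly. If $q^\star$ is uniform on $2n$ points, then $n$ samples miss at least $n$ of them, and the empirical distribution is at distance at least $n^{1/r}/(2n)=n^{-1/p}/2$. Hence $\muc(\eps)=\Omega(\eps^{-p})$.

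To compare $q_1\ne q_2$, write $a=(q_2-q_1)/2$ and $u=q^\star-(q_1+q_2)/2$, so that $q^\star-q_1=u+a$ and $q^\star-q_2=u-a$. The function $f=\operatorname{sign}(a)|a|^{r-1}/\|a\|_r^{r-1}$ takes values in $[-1,1]$ and satisfies $\langle f,a\rangle=\|a\|_r$. With $O(\eps^{-2})$ samples, estimate $\langle f,u\rangle$ to within $\eps/4$ with probability $2/3$. Output $2$ if the estimate is nonnegative, and $1$ otherwise. This is the Scheff\'e test.

Suppose that the estimate is accurate and, by symmetry, that the output is $2$. Then $u'=u+\eps a/(4\|a\|_r)$ satisfies $\langle f,u'\rangle\ge0$. On the support of $a$, consider the probability measure $|a|^r/\|a\|_r^r$ and the random variable $Z=(u'+a)/a$. Its mean is $\E Z=1+\langle f,u'\rangle/\|a\|_r\ge1$, so
\[
Z-2=\Bigl(1-\frac1{\E Z}\Bigr)Z+\frac1{\E Z}(-TZ)
\]
is a convex combination of $Z$ and $-TZ$. The bound $\|TZ\|_{L_r}\le\rho_p\|Z\|_{L_r}$ extends to all of $L_r$ by density, and therefore $\|Z-2\|_{L_r}\le\rho_p\|Z\|_{L_r}$. Equivalently, $\sum|u'-a|^r\le\rho_p^r\sum|u'+a|^r$, with both sums taken over the support of $a$. Outside this support the two vectors coincide. Thus $\|u'-a\|_r\le\rho_p\|u'+a\|_r$, and
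\[
\|q^\star-q_2\|_r\le\rho_p\|q^\star-q_1\|_r+(1+\rho_p)\frac\eps4\le\rho_p\|q^\star-q_1\|_r+\eps.\qedhere
\]
\end{proof}

\subsection{Proof for Theorem~\ref{thm:tol}}\label{sec:tol}

\thmtol*

\begin{proof}
Put $p=2+\eta$ and $r=p/(p-1)$, and let constants depend on $K$ and $\eta$. It suffices to show that $\psi(s)\le C\,\err(s)$ for every $p$-critical $s$. The proof of the first item of Theorem~\ref{thm:weak} used only this bound and~\eqref{eq:absorb}.

Choose $\beta\in(0,1)$ with $\beta^{1/r}\le\sqrt\beta/(4K)$. Let $A$ be an event of probability $\beta$, and let $\zeta$ be an independent uniform sign. The variables
\[
\theta^+=\sqrt\beta\,\zeta,\qquad\theta^-=\zeta\one_A,\qquad a_1=a_2=0
\]
are admissible for the trivial partition. Write $v=\sqrt\beta\,\psi(s)$. By Lemma~\ref{lem:basic}(4) and criticality,
\[
[\theta^+]_s=v,\qquad[\theta^-]_s\le\beta^{1/r}\psi(s)+2\sqrt s\le\frac v{4K}+2\sqrt s.
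\]
We use Lemma~\ref{lem:worlds} with $N=s$ and a constant $\Lambda\ge\Lambda_0$ such that $C_0/\sqrt\Lambda\le\sqrt\beta/(8K)$. By~\eqref{eq:Psi}, $\Gamma\le C_0\sqrt s+v/(8K)$. If $(C_0+2)\sqrt s>v/(8K)$, the desired bound follows from~\eqref{eq:absorb}. Otherwise
\[
[\theta^-]_s+\Gamma\le\frac v{2K},\qquad[\theta^+]_s-\Gamma\ge\frac v2.
\]
Set $\lambda=2K\eps s/v$. If $\lambda\le\lambda_*$, then on the events in Lemma~\ref{lem:worlds}(1) we have $d_\cF(q_1,q^-)\le\eps$ and $d_\cF(q_1,q^+)\ge K\eps$. The tester would identify the sign, which is impossible. Hence $\lambda>\lambda_*$, that is, $v<2KC_0\Lambda\,\err(s)$.
\end{proof}

\subsection{Finite Domains and Polynomial Growth}\label{sec:cors}

\corfinite*

\begin{proof}
By Lemma~\ref{lem:rho}, there is a finite $p>2$ with $c<\rho_p$. The class is normalized and has $\fat_1(\cF)=d$. For $n=\lfloor d/2\rfloor$, Lemma~\ref{lem:standard}(2) gives $\mu$ with $\psi(n)/n\ge1/4$. If $\eps$ is small enough in terms of $c$, then~\eqref{eq:master} forces $\eps^2m\log(2n)/n=\Omega_c(1)$. This is the lower bound. By~\eqref{eq:chain}, it holds for $\mest$ too, after decreasing $\eps_c$.

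For the upper bound we use a result of Jiao, Han and Weissman~\cite{JHW}: if $\log n=O(\log d)$, then the $\ell_1$ distance from an unknown distribution on $d$ points to any known one can be estimated from $n$ samples with mean squared error $O(d/(n\log n))$. For $\eps\ge1/d$ this gives $\mest(\eps)=O(d/(\eps^2\log d))$, and likewise at accuracy $\eps/2$. Finally, $\mevl^c(\eps)\le9\mest(\eps/2)$.
\end{proof}

\corpoly*

\begin{proof}
Here constants may depend on $\cF$ and $c$. By~\eqref{eq:RV}, there is $A$ such that $\psi(s)\le As^{1-1/p}$ for all $s$ and $\mu$. By the proof of Lemma~\ref{lem:standard}(2), there is $b>0$ such that for every $n$, some $\mu$ has $\psi(n)\ge bn^{1-1/p}$. Both facts need only boundedness. Normalization multiplies $\psi$ by a constant, so we may now assume that $\cF$ is normalized. The first fact gives $\mevl^c(\eps)\le\muc(\eps/2)=O(\eps^{-p})$.

By continuity, choose $p_0\in(2,p)$ with $c<\rho_{p_0}$. Given $n$, take $\mu$ as above, and let $s$ maximize $\psi(s)/s^{1-1/p_0}$ over $1\le s\le n$. Then $As^{1/p_0-1/p}\ge bn^{1/p_0-1/p}$, so $s=\Omega(n)$. By Lemma~\ref{lem:critical}, there is a constant $C_1$ such that
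\[
bn^{-1/p}\le\frac{\psi(n)}n\le\frac{\psi(s)}s\le C_1\eps\Bigl(1+\sqrt{\frac{m\log(2n)}n}\Bigr),\qquad m=\mevl^c(\eps).
\]
Taking $n=\lfloor(b/(2C_1\eps))^p\rfloor$ gives $m\ge n/\log(2n)$.
\end{proof}

\end{document}
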